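# What a Privacy Check Must Remember: Memory Bounds for Releasing User Context Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MaskIt system of Götz, Nath and Gehrke suppresses parts of a Markov stream of $T$ user contexts, so that no sensitive context gains more than $\delta$ in probability. Its checks keep no record of the contexts they have suppressed. We ask how close a check with $B$ bits of secret memory can come to the fewest expected suppressions of any online $\delta$-private check, if it is allowed the privacy level $\delta+\eta$.

For every chain, we compute in polynomial time a $B$-bit check within a factor $O((1+2^{-B}\log T)/\eta)$ of this optimum. For $\delta\le 1/2$, $0<\eta\le\min\{\delta,1/8\}$ and $T\ge\eta^{-4}$, we prove matching lower bounds in two regimes. The worst-case factor is $\Theta((\log T)/\eta)$ without memory. It is $\Theta(1/\eta)$ for every $B$ between $\log\log T$ and $\eta^4T/4$. Without slack, for fixed $\delta\in(0,1/2]$ and two sensitive contexts, $\Theta(T)$ bits are necessary and sufficient to guarantee a constant factor on all chains.

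## 1. INTRODUCTION

A phone that shares its owner's context with applications cannot protect a sensitive context merely by omitting it. The omission is visible, and the neighboring contexts are informative. MaskIt [6] deals with both problems by passing every context through a privacy check. Its *probabilistic check* looks only at the time and the current context. Its *simulatable check* looks only at the output so far. Its *hybrid check* is the better of the two for the given user.

The authors of MaskIt show that each of the two basic checks can lose to the other, and they trace the losses to the information that the check ignores. This suggests a check that looks at both the current context and the output. Since the user is a Markov chain, one might even expect such a check to be optimal. But privacy also concerns the past, and the contexts suppressed earlier appear in neither input. Storing them has a price, because they are the very data the user wants hidden. This raises the question: *how much must a check remember about the contexts it has suppressed?*

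We answer it by comparison with the best online check with unlimited memory. Our contributions are the following.

- We design the *reserve check*. It uses $B\ge0$ bits, is $(\delta+\eta)$-private, and suppresses $O((1+2^{-B}\log T)/\eta)$ times as much as the best $\delta$-private online check. It is computed in polynomial time for any chain (Section 3).
- We construct a chain with five contexts on which every memoryless $(\delta+\eta)$-private check loses a factor $\Omega((\log T)/\eta)$. This bounds every improvement of MaskIt that decides from the current context and the output alone (Section 4.2).
- We construct a chain with $O(\eta^2T)$ contexts on which $\eta^4T/4$ bits still lose a factor $\Omega(1/\eta)$. In the worst case, memory beyond the first $\log\log T$ bits thus gains only a constant factor up to that size (Sections 4.3 and 5).

Both lower bounds assume $\delta\le1/2$, $0<\eta\le\min\{\delta,1/8\}$ and $T\ge\eta^{-4}$. They place no limit on computation. Our bounds do not determine the factor for $1\le B<\log\log T$.

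## 2. PROBLEM STATEMENT

### 2.1 Model

Apart from the memory bound, the model is that of [6] with strong adversaries. We write $\log$ for the binary logarithm.

**User Model.** A day is a sample $X_1,\dots,X_T$ from a Markov chain over $n$ contexts. Transition probabilities may depend on time. A *state* is a pair $v=(t,c)$ with $\Pr[X_t=c]>0$, and $|v|=t$ is its time. We add states "start" and "end" at times $0$ and $T+1$, which always count as released. Let $V_t$ be the state at time $t$. Let $P(w,v)$ be the transition probability, taken to be zero unless $|v|=|w|+1$.

**System Model.** An *online check* outputs $O_t\in\{X_t,\perp\}$ using only $X_1,\dots,X_t$ and its own coins.

DEFINITION 1. *A $B$-bit check has a secret memory $Z_t\in\{0,1\}^B$, with $Z_0$ fixed. At time $t$ it draws $(O_t,Z_t)$ from a distribution determined by $O_1,\dots,O_{t-1}$, $X_t$ and $Z_{t-1}$.*

The time, the past output, and any tables computed from the chain are free. All three checks of MaskIt are $0$-bit checks.

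**Privacy.** The user names a set $S$ of sensitive contexts. The adversary knows the chain and the check. A check is *$\delta$-private* if

$$\Pr[X_t=s\mid\vec O=\vec o]\le\Pr[X_t=s]+\delta$$

for all $t$, all $s\in S$, and all outputs $\vec o$ of positive probability.

**Utility Goal.** The *cost* of a check is its expected number of suppressions, that is, $T$ minus its utility in the sense of [6]. Let $\mathrm{OPT}_\delta$ be the infimum of the costs of online $\delta$-private checks. Let $\rho_B(T,\delta,\eta)$ be the infimum of all $\rho$ such that every chain of length $T$, with any $S$, has a $(\delta+\eta)$-private $B$-bit check of cost at most $\rho\cdot\mathrm{OPT}_\delta$.

EXAMPLE 1. The hybrid check can be very far from optimal. Let $T\ge11$. The user spends the whole day in a sensitive context $s$ with probability $1/T$, and otherwise spends it in $c$.

Suppress all of an $s$-day, and suppress all of a $c$-day with probability $10/(T-1)$. Release everything else. This check is $0.1$-private and has cost $11$. It needs no memory, as it repeats its first decision.

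Now give MaskIt the weaker level $1/4$. The simulatable check releases nothing. The probabilistic check must always suppress $s$. If it suppresses $c$ at time $t$ with probability $p_t$, privacy of the all-$\perp$ output forces $\prod_tp_t\ge1/T$. It therefore releases at most $\sum_t(1-p_t)\le\ln T$ contexts in expectation. The hybrid's cost is at least $T-\ln T$.

### 2.2 Preliminaries

For a function $z$ on states, write $(zP)(v)=\sum_wz(w)P(w,v)$ and $z[t]=\sum_{|v|=t}z(v)$.

Fix a sensitive state $\alpha$, and let $\theta_\alpha=\min\{1,\Pr[V_{|\alpha|}=\alpha]+\delta\}$. Define

$$\sigma_\alpha(v)=\begin{cases}\mathbf 1[v=\alpha]-\theta_\alpha&\text{if }|v|=|\alpha|,\\0&\text{otherwise.}\end{cases}$$

The *excess* of an event $\mathcal E$ at time $t$ is $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_{t'\le t}\sigma_\alpha(V_{t'})\big]$. It is zero before time $|\alpha|$. From then on it equals

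$$\Pr[\mathcal E]\,\big(\Pr[V_{|\alpha|}=\alpha\mid\mathcal E]-\theta_\alpha\big).$$

Its absolute value is at most $\Pr[\mathcal E]$. Under a $\delta$-private check, every event determined by the output has excess at most zero.

PROPOSITION 1. *Let $\mathcal E$ be determined by the contexts and coins up to time $t-1$. Suppose that $\mathcal E\cap\{V_{t-1}=w\}$ has probability $z(w)$ and, at time $t-1$, excess $\phi(w)$. Then $\mathcal E\cap\{V_t=v\}$ has probability $(zP)(v)$ and, at time $t$, excess*

$$(\phi P)(v)+\sigma_\alpha(v)(zP)(v).$$

PROOF. Given $V_{t-1}$, the state $V_t$ is independent of the earlier contexts and coins. Sum over $w$. □

## 3. RESERVE PRIVACY CHECK

THEOREM 1. *Let $\delta\ge0$, $0<\eta\le1$ and $B\ge0$, and put $N=1+\lceil\log T\rceil$. For every chain and every $S$ there is a $(\delta+\eta)$-private $B$-bit check of cost at most*

$$\frac{64\,(\lceil N/2^B\rceil+2)}{\eta}\cdot\mathrm{OPT}_\delta .$$

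*For rational inputs it can be computed in polynomial time.*

We first bound $\mathrm{OPT}_\delta$ from below by a linear program, and then round its solution.

### 3.1 A Linear Relaxation

The program has variables $R(a),m(a,v),r(a,v)\ge0$ and $E_\alpha(a,v)$, for states $a,v$ and sensitive states $\alpha$. We fix $m(a,v)=r(a,v)=0$ unless $|a|<|v|$, and $E_\alpha(a,v)=0$ unless $|a|<|\alpha|\le|v|$. We minimize $\sum_{a,v}m(a,v)$ subject to the following, for all $|a|<|v|$ and all $\alpha$:

$$R(\text{start})=1,\qquad R(v)=\sum_{a'}r(a',v),\qquad m(a,\text{end})=0,\tag{1}$$

$$m(a,v)+r(a,v)=R(a)P(a,v)+\sum_wm(a,w)P(w,v),\tag{2}$$

$$E_\alpha(a,v)\ge\sum_wE_\alpha(a,w)P(w,v)+\sigma_\alpha(v)\big(m(a,v)+r(a,v)\big),\tag{3}$$

$$|E_\alpha(a,v)|\le m(a,v).\tag{4}$$

LEMMA 1. *The program is feasible, and its value is at most $\mathrm{OPT}_\delta$.*

PROOF. Take any $\delta$-private online check. One exists, since we may suppress everything. Let $R(a)$ be the probability that $a$ is visited and released.

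Consider the event that $v$ is visited and $a$ is the last state released before time $|v|$. Split it according to whether $v$ is suppressed or released, and let $m(a,v)$ and $r(a,v)$ be the two probabilities. For $|a|<|\alpha|$, let $E_\alpha(a,v)$ be the excess of the suppressed part at time $|v|$.

Constraints (1) and (4) hold by definition, and (2) follows from Proposition 1. If $|\alpha|\le|a|$, both sides of (3) vanish. Otherwise, Proposition 1 shows that the right side is the total excess of the two parts. The released part is determined by the output, so its excess is at most zero. This gives (3). Finally, the objective equals the cost of the check. □

Fix an optimal solution. Let $\hat m,\hat r,\hat E_\alpha$ be obtained by dividing the entries with first argument $a$ by $R(a)$. If $R(a)=0$, these entries vanish by (2) and (4), and we leave them at zero.

### 3.2 Rounding

The solution says how much probability to suppress in each state. It does not say on which days, and choosing the right days may take a long memory. Our check chooses blindly. It dilutes the resulting error by also suppressing a much larger *reserve* of days that the solution would release.

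The reserve has to be thinned as the need for it declines, and each thinning can raise a posterior slightly. We therefore thin at no more than $N$ *checkpoints*. The secret memory holds a *label* that keeps newer reserves apart from older suppressed days, so that the errors of different labels do not add up.

Set

$$q=\lceil N/2^B\rceil,\qquad\varepsilon=\frac{\eta}{q+2},\qquad K=\frac{16}{\varepsilon}.$$

The labels are $0,\dots,\lfloor(N-1)/q\rfloor$, so they fit in $B$ bits.

Algorithm 1 builds a table for each state $u\neq\text{end}$ with $R(u)>0$. The table is used while $u$ is the last released state. For each label $l$, it divides the probability $A_l(v)$ of arriving at $v$ into a part $b_l(v)$ that the solution suppresses and a part $f_l(v)$ that the solution releases. The additional probability that the check suppresses is $g_l(v)$. The quantity $d_l(v)$ will bound the error from blind choices. Dropping the subscript $l$ means summing over labels.

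**Algorithm 1** Reserve privacy check.

```
procedure BUILDTABLE(u)
    g_0(u) ← 1; all other g_l, b_l, d_l at times ≤ |u| are 0
    i ← 0                              // throughout, y_l = b_l + g_l
    for t = |u|+1, ..., T do
        for each state v at time t and each label l do
            b_l(v) ← Σ_{|a|<t} g_l(a) m̂(a,v)
            f_l(v) ← Σ_{|a|<t} g_l(a) r̂(a,v)
            A_l(v) ← b_l(v) + f_l(v);   D_l(v) ← (d_l P)(v)
            g_l(v) ← f_l(v);            d_l(v) ← D_l(v)
        if i < N and y[t−1] > 2K·b[t] then
            t is a checkpoint with fresh label ℓ = ⌊i/q⌋;  i ← i+1
            for each v at time t with A(v) > K·b(v) do
                mark v as an exit
                for each l do g_l(v) ← 0;  d_l(v) ← 2 b_l(v)
                g_ℓ(v) ← K·b(v)/2
                call l good at v if b_l(v) + D_l(v) ≤ ε A_l(v)
                G(v) ← sum of f_l(v) over the good labels

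procedure DECIDE(last release u, current state v, label l)
    if v is not an exit in the table of u then suppress and keep l
    else do exactly one of the following (all values are at v):
        with probability b_l/A_l, suppress and keep l
        if l is good, with probability (f_l/A_l)·g/G,
            suppress and take the fresh label ℓ        // the reserve
        otherwise release v and set the label to 0
```

The day begins with $u=\text{start}$ and label $0$. At $v=\text{end}$, define $b_l,f_l,A_l,D_l$ by the same formulas and put $g_l=0$. For $|v|>|u|$, let $x(v)=f(v)-g(v)$. This is zero except at exits and at "end".

If $|v|>|u|$ and $g(v)$ or $x(v)$ is positive, then $f(v)>0$, and hence $R(v)>0$. So we may divide (2) by $R(a)$, multiply by $g_l(a)$, and sum over $a$. The result is

$$(y_lP)(v)=A_l(v).\tag{5}$$

LEMMA 2. *At every exit, $g<G$, $y\le Kb$ and $b+D\le\varepsilon x$. The last inequality also holds at "end".*

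PROOF. We first show that $d\le4y/K$, by induction on time. At an exit, $d=2b$ and $y\ge Kb/2$. At any other state after time $|u|$, we have $d=dP$ and $y=yP$. It follows from (5) that $D\le4A/K=\varepsilon A/4$. This settles "end", where $b=0$ and $x=A$.

At an exit, $b<\varepsilon A/16$, so $b+D\le5\varepsilon A/16$. The labels that are not good carry at most $(b+D)/\varepsilon\le5A/16$ of the arriving probability. Hence

$$G\ge A-\tfrac{5}{16}A-b\ge\tfrac{10}{16}A>\tfrac K2b=g.$$

Also $x=A-b-g\ge7A/16$, which gives $b+D\le\varepsilon x$. Finally, $y=(1+K/2)b\le Kb$. □

Thus DECIDE uses valid probabilities. Condition on the release of $u$. By (5) and induction, $y_l(v)$ is the probability that the user visits $v$, everything after $u$ up to and including $v$ is suppressed, and the label is then $l$. Likewise, $x(v)$ is the probability that the next release is $v$.

**Privacy.** Appendix A proves the following lemma.

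LEMMA 3. *The reserve check is $(\delta+\eta)$-private.*

**Utility.** We charge the suppressions of each table to those of the linear program.

LEMMA 4. *The reserve check has cost at most $4K\cdot\mathrm{OPT}_\delta$.*

PROOF. Fix $u$. Consider a time $t>|u|$ preceded by fewer than $N$ checkpoints. If $t$ is not a checkpoint, then $y[t]=y[t-1]\le2Kb[t]$. If it is one, then $y\le Kb$ at every state of time $t$: at exits by Lemma 2, and elsewhere because $y=A\le Kb$. In that case,

$$y[t]\le Kb[t]<y[t-1]/2.$$

The sequence $y[t]$ never increases. Once $N$ checkpoints have passed, at least $N-1$ of them after time $|u|+1$, we have $y[t]\le y[|u|+1]/T$. The remaining times thus contribute at most $y[|u|+1]\le2Kb[|u|+1]$. Altogether,

$$\sum_{t=|u|+1}^Ty[t]\le4K\sum_vb(v).\tag{6}$$

Define $W(\text{end})=0$ and, backwards in time,

$$W(a)=\sum_v\hat m(a,v)+\sum_v\hat r(a,v)W(v).$$

Multiply by $R(a)$, sum over $a$, and cancel using (1). This shows that $W(\text{start})$ is the value of the program. Multiplying instead by $g(a)$ and using $f=g+x$ gives

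$$W(u)=\sum_vb(v)+\sum_vx(v)W(v).\tag{7}$$

Let $C(u)$ be the expected number of suppressions after a release of $u$. Then

$$C(u)=\sum_{t=|u|+1}^Ty[t]+\sum_vx(v)C(v).$$

By (6), (7) and backward induction, $C(u)\le4KW(u)$. Take $u=\text{start}$ and apply Lemma 1. □

### 3.3 Efficiency

The program has $O((1+|S|)n^2T^3)$ variables and constraints, and the tables have $O(n^2T^2N)$ entries. The values $b_l,f_l,g_l,d_l$ arise from $O(T)$ rounds of linear combinations, with coefficients taken from the solution, $P$ and $K$. Their bit lengths are therefore polynomial. Each online decision needs one lookup and one random draw. Since $4K=64(q+2)/\eta$, Theorem 1 follows.

## 4. LIMITS OF CHECKS WITH SMALL MEMORY

Throughout this section we assume

$$0<\eta\le\min\{\delta,1/8\},\qquad\delta\le1/2,\qquad T\ge\eta^{-4}.\tag{8}$$

### 4.1 A Family of Users

The family has two parameters: an integer $h\ge1$, and a random integer delay $L\ge1$ with $h+L<T$. The contexts are $s_+,s_-$, $w_1,\dots,w_h$ and $c_0,\dots,c_h$. Only $s_+$ and $s_-$ are sensitive. Put

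$$p=\frac\eta2,\qquad\pi=\frac{1+\eta-2\delta}{1-p}.$$

By (8), $0<\pi\le1$. With probability $1-\pi$, the user stays in $c_0$ all day. Otherwise the day is *active*. We then draw independently the delay $L$, uniform signs $U_1,\dots,U_h$, a uniform index $J\in\{1,\dots,h\}$, and one of two types.

- An *ordinary* day has probability $1-p$. The user visits $s_{U_1},\dots,s_{U_h}$ and then stays in $c_J$.
- A *delayed* day has probability $p$. The user visits $s_{U_1},\dots,s_{U_{J-1}},s_+$, waits in $w_J$ through time $h+L$, and then stays in $c_J$.

This process is a Markov chain. The contexts $c_j$ are absorbing, and the chance of leaving $w_j$ depends only on the time. Given an active day, a history of $t\le h$ sensitive contexts has probability

$$2^{-t}\Big(1-\frac{pt}h+\frac{2p}h\mathbf 1[X_t=s_+]\Big).$$

Its extension by $w_t$ has probability $2^{-t}(2p/h)\mathbf 1[X_t=s_+]$. For $t=h$, its extension by $c_j$ with $j\ge1$ has probability $2^{-h}(1-p)/h$. So every transition probability depends only on the time and the two contexts involved.

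The same formula shows that, given an active day, each sensitive state has probability between $(1-p)/2$ and $(1+p)/2$. By the choice of $\pi$,

$$\tfrac12+p\le\Pr[X_t=s_\pm]+\delta\le\tfrac12+\eta\qquad(1\le t\le h).\tag{9}$$

LEMMA 5. $\mathrm{OPT}_\delta\le\pi\,(h+\eta\,\mathbb E L)$.

PROOF. Always suppress $s_\pm$ and $w_j$. On an ordinary day, the check learns $J$ at time $h+1$. If $U_J=-1$, it makes the day a *decoy* with probability $2p/(1-p)$. It then draws an independent copy $L'$ of $L$ and suppresses through time $h+L'$. Everything else is released. Decoys make up a fraction $p$ of the active days, so the cost is $\pi(h+2p\,\mathbb EL)$.

Suppose the first release is $c_j$ at time $h+1$. Then $X_j=s_+$ has posterior

$$\frac{1-p}{2(1-2p)}\le\frac12+p,$$

and all other sensitive states have posterior at most $1/2$. If the first release is later, the day is equally likely to be delayed or a decoy. All sensitive posteriors are then at most $1/2$. On an inactive day they are zero. By (9), the check is $\delta$-private. □

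In the rest of this section, probabilities and expectations are conditional on an active day. Let $\tau$ be the time of the first release, with $\tau=\infty$ if there is none. Let $\xi=1$ if $X_J=s_+$, and $\xi=-1$ otherwise.

LEMMA 6. *A $(\delta+\eta)$-private check never releases $s_\pm$ or $w_j$. For every $t\le T$ it satisfies*

$$\mathbb E[\xi\,\mathbf 1_{\tau=t}]\le4\eta\Pr[\tau=t].$$

PROOF. By (9), no sensitive posterior exceeds $1/2+2\eta<1$. Releasing $s_\pm$ or $w_j$ would raise one to $1$.

The event that the day is active, $\tau=t$ and $J=j$ is therefore the event that the first release is $c_j$ at time $t$. This is determined by the output. Given it, $\xi=1$ has probability at most $1/2+2\eta$. Sum over $j$. □

### 4.2 Checks Without Memory

A memoryless check cannot tell a decoy from a delayed day once both are in $c_J$. Each group of delayed days thus mixes into the pool of decoys and makes it less useful for the next group.

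THEOREM 2. *Under (8), there is a chain with five contexts, two of them sensitive, on which $\mathrm{OPT}_\delta>0$ and every $(\delta+\eta)$-private $0$-bit check has cost at least*

$$\frac{\log T}{512\,\eta}\cdot\mathrm{OPT}_\delta.$$

PROOF. Take $h=1$, $\lambda=\lceil1/\eta\rceil\le9/(8\eta)$ and $k=\lfloor(\log T)/4\rfloor\ge3$. For $1\le i\le k$, let $L$ equal $L_i=2^i\lambda$ with probability $\kappa_i$. Here $\kappa_i=2^{-i}$ for $i<k$, and $\kappa_k=2^{1-k}$.

Then $1+L_k\le1+\frac98\sqrt T<T$ and $\mathbb EL=(k+1)\lambda$. The first context of an active day must be suppressed, so Lemma 5 gives

$$\pi\le\mathrm{OPT}_\delta\le\pi\big(1+\tfrac98(k+1)\big)\le2k\pi.$$

Since $k\ge(\log T)/8$, it suffices to show that the check suppresses at least $k^2/(32\eta)$ contexts in expectation on an active day. We distinguish two cases.

*Case 1: $\Pr[L_k+2\le\tau\le T]=0$.* Delayed days with $L=L_k$ are then suppressed entirely. We have $\sqrt T\ge4^k$ and $\sqrt T\ge\eta^{-2}$. These days therefore contribute

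$$p\kappa_kT=\eta2^{-k}T\ge2^k/\eta\ge k^2/(2\eta).$$

*Case 2: $\Pr[\tau=t^*]>0$ for some $L_k+2\le t^*\le T$.* Call $\{X_t=c_1,\ \tau>t\}$ the *pool* at time $t$. Let $z_i$ be its probability at time $L_i+1$.

All days with $X_t=c_1$ and $\tau\ge t$ present the same input to a $0$-bit check. Its decision thus leaves the fraction of days with $\xi=-1$ unchanged, both among those released and among those remaining.

This fraction is $1/2$ at time $2$. It changes only at the times $L_i+2$, when delayed days of probability $p\kappa_i$ arrive, all with $\xi=1$. It is then multiplied by $z_i/(z_i+p\kappa_i)$. Lemma 6 at time $t^*$ gives

$$\frac12\prod_{i=1}^k\frac{z_i}{z_i+p\kappa_i}\ge\frac12-2\eta.$$

Hence every $z_i$ is positive, and

$$1+\sum_i\frac{p\kappa_i}{z_i}\le\prod_i\Big(1+\frac{p\kappa_i}{z_i}\Big)\le\frac1{1-4\eta}\le1+8\eta.$$

That is, $\sum_i\kappa_i/z_i\le16$.

Between arrivals the pool can only shrink. It therefore has probability at least $z_i$ at each of the times $L_i/2+2,\dots,L_i+1$. These intervals are disjoint. By Cauchy–Schwarz and $\kappa_iL_i\ge\lambda$, the expected number of suppressions is at least

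$$\sum_i\frac{z_iL_i}2\ \ge\ \frac{\big(\sum_i\sqrt{\kappa_iL_i/2}\big)^2}{\sum_i\kappa_i/z_i}\ \ge\ \frac{k^2\lambda}{32}\ \ge\ \frac{k^2}{32\eta}.\qquad\square$$

### 4.3 Checks With Many Bits

The check of Lemma 5 chooses its decoys by looking up $U_J$. But $J$ appears only after all the signs have gone by. A check that has not stored enough about them needs far more decoys.

THEOREM 3. *Under (8), there is a chain with at most $2\eta^2T+3$ contexts, two of them sensitive, on which $\mathrm{OPT}_\delta>0$ and every $(\delta+\eta)$-private check with $B\le\eta^4T/4$ bits has cost at least*

$$\frac1{512\,\eta}\cdot\mathrm{OPT}_\delta.$$

PROOF. Take $h=\lfloor\eta^2T\rfloor$ and the fixed delay $L=\lfloor\eta T\rfloor$. Then $h+L<T$, $h\ge\eta^2T/2$ and $L\ge\eta T/2$. In particular, $B\le\eta^2h/2$. Lemmas 5 and 6 give

$$\pi h\le\mathrm{OPT}_\delta\le2\pi\eta^2T.$$

It suffices to show that the check suppresses at least $\eta T/256$ contexts in expectation on an active day.

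Let $\mathcal G=\{h+L<\tau\le T\}$, and put

$$\gamma=\Pr[\mathcal G,\text{ delayed}],\qquad\mu=\Pr[\mathcal G,\text{ ordinary}].$$

Delayed days outside $\mathcal G$ are suppressed entirely. If $\gamma<p/2$, they contribute at least $\eta T/4$ and we are done. So assume $\gamma\ge\eta/4$.

For the next step, condition on an ordinary day. Let $Z=Z_h$ and $\beta_j=\mathbb E[U_j\mid Z]$. We use two standard facts about mutual information, measured in nats [3]. Pinsker's inequality gives $I(U_j;Z)\ge\mathbb E\beta_j^2/2$. Independence of the signs gives $\sum_jI(U_j;Z)\le H(Z)\le B$. As $J$ is independent of $(U_1,\dots,U_h,Z)$,

$$\mathbb E\beta_J^2\le2B/h\le\eta^2.$$

The first $h$ outputs are $\perp$, and all later contexts are $c_J$. So, given $(Z,J)$, the event $\mathcal G$ is independent of $\xi=U_J$.

Returning to all active days, Cauchy–Schwarz yields

$$\mathbb E[\xi\,\mathbf 1_{\mathcal G,\text{ ordinary}}]=\mathbb E[\beta_J\mathbf 1_{\mathcal G,\text{ ordinary}}]\ge-\eta\sqrt\mu.$$

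On delayed days $\xi=1$. Summing Lemma 6 over $h+L<t\le T$, we obtain

$$\gamma-\eta\sqrt\mu\le4\eta(\gamma+\mu)\le\gamma/2+4\eta\mu.$$

Thus $\sqrt\mu+4\mu\ge\gamma/(2\eta)\ge1/8$, which forces $\mu\ge1/128$. The ordinary days in $\mathcal G$ contribute at least $\mu L\ge\eta T/256$ suppressions. □

## 5. COMPARATIVE ANALYSIS

**With Slack.** Theorems 1–3 determine the worst-case factor in two regimes.

COROLLARY 1. *Under (8),*

$$\frac{\log T}{512\,\eta}\le\rho_0(T,\delta,\eta)\le\frac{64(\log T+4)}\eta.$$

*If also $\log\log T\le B\le\eta^4T/4$, then*

$$\frac1{512\,\eta}\le\rho_B(T,\delta,\eta)\le\frac{256}\eta.$$

PROOF. In Theorem 1, $N\le\log T+2$. For $2^B\ge\log T$ this gives $\lceil N/2^B\rceil\le2$. The lower bounds are Theorems 2 and 3. □

Take, for instance, $\delta=\eta=0.1$. The hybrid check can lose a factor $\Omega(T)$, by Example 1. Using the current context and the output together reduces the worst case to $\Theta(\log T)$, and no further. Adding $\lceil\log\log T\rceil$ secret bits makes it constant.

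**Without Slack.** The remaining loss disappears once the check can store its sensitive history.

PROPOSITION 2. *Every online check can be replaced by one with $\lceil T\log(|S|+1)\rceil$ bits that has the same cost and the same sensitive posteriors.*

PROOF. Let $H_t$ record, for each time up to $t$, which sensitive context occurred, if any. The new check stores $H_t$. It releases with the probability that the old check releases given $(O_1,\dots,O_{t-1},H_t,X_t)$.

Under either check, $X_{t+1}$ depends on $(O_1,\dots,O_t,H_t,X_t)$ only through $X_t$. By induction, this tuple has the same distribution under both. Take $t=T$. □

COROLLARY 2. *Fix $\delta\in(0,1/2]$ and $C>1$. Consider chains with two sensitive contexts and any number of other contexts. Then $\Theta(T)$ bits are necessary and sufficient for every such chain to have a $\delta$-private check of cost at most $C\cdot\mathrm{OPT}_\delta$.*

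PROOF. The $\delta$-private online checks correspond to a compact set of joint distributions of contexts and outputs, so an optimal one exists. Proposition 2 then gives sufficiency. For necessity, fix $\eta\le\min\{\delta,1/8\}$ with $512\eta C<1$. A $\delta$-private check is also $(\delta+\eta)$-private. So for $T\ge\eta^{-4}$, Theorem 3 shows that it needs more than $\eta^4T/4$ bits. □

## 6. RELATED WORK

The model and the privacy definition are due to Götz, Nath and Gehrke [6]. They optimize within the class of probabilistic checks and compare these with the simulatable check, whose principle comes from query auditing [7]. They do not compare either with the best online check.

The closest later work concerns redaction of correlated data. Ye, Cho and El Rouayheb [11] give a sequential erasure mechanism with perfect privacy. Ye, Liu, Parag and El Rouayheb [12] study its optimal use for hiding the initial state of a Markov chain, and relate it to strong stationary times. That mechanism keeps the protected state in memory. The device in Lemma 5 of imitating a delay with an independent copy appears in their Example 2. Massny, Bitar, Ye and El Rouayheb [9] characterize the optimal mechanism that treats each sample separately, for the initial state of a binary chain. This is the analogue of the probabilistic check under a likelihood-ratio definition. Our bounds concern sensitive contexts at all times, allow full use of the past output, and treat memory as a resource.

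Dinur, Stemmer, Woodruff and Zhou [4] and Epasto, Lyu and Manurangsi [5] show that differential privacy can increase the space needed for a computation. Santos-Grueiro [10] measures the leakage caused by deleting an agent's memory when the distribution of each action is fixed. These works use different privacy notions and do not bound the number of suppressions.

Two of our tools are standard. Constraints (1) and (2) are flow constraints of the kind used for constrained Markov decision processes [1]. The bound on $\beta_J$ in Theorem 3 is the information-theoretic argument for the one-way index problem [2, 8].

## 7. CONCLUSIONS

MaskIt's checks can be improved from a linear to a logarithmic worst-case factor without storing any suppressed data, given a constant slack in $\delta$. Under (8), this is the limit for such checks. A memory of $\lceil\log\log T\rceil$ bits removes the logarithm, and the remaining factor $\Theta(1/\eta)$ persists up to $\eta^4T/4$ bits.

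These are worst-case results with unoptimized constants, and we make no claim about gains on real traces. We leave open whether a constant number of bits always removes the logarithm, and how the factor falls beyond $\eta^4T/4$ bits.

## APPENDIX

### A. PRIVACY OF THE RESERVE CHECK

PROOF OF LEMMA 3. Fix an output of positive probability and a sensitive state $\alpha$. Let $u$ and $v^*$ be the consecutive releases with $|u|<|\alpha|\le|v^*|$.

The check resets its label at every release, and its table depends only on that release. The joint probability of a path and the output therefore factors over the segments between releases. So the posterior of $\alpha$ equals its probability given only that $u$ is released and $v^*$ is released next. Condition from now on on the release of $u$. It suffices to prove that the event "$v^*$ is released next" has excess at most $\eta\,x(v^*)$.

Define $e_l(v)=\sum_ag_l(a)\hat E_\alpha(a,v)$. Summing (3) and (4) with weights $g_l(a)/R(a)$ gives

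$$(e_lP)(v)+\sigma_\alpha(v)A_l(v)\le e_l(v),\qquad|e_l(v)|\le b_l(v).\tag{10}$$

Call a label *early* if it is $0$ or is the fresh label of a checkpoint before time $|\alpha|$. Call it *late* otherwise. Fresh labels are used in increasing order, each for at most $q$ checkpoints. So the early labels form an initial segment, and only the largest of them can be fresh at or after time $|\alpha|$.

Let $j(t)$ count the checkpoints in $[|\alpha|,t]$ whose fresh label is early. Then $j(t)\le q$. Let $\Phi_l(v)$ be the excess at time $|v|$ of the event whose probability is $y_l(v)$.

CLAIM 1. *For $|u|\le|v|\le T$,*

$$\Phi_l(v)\le\begin{cases}e_l(v)+d_l(v)+\varepsilon j(|v|)\,y_l(v)&\text{if $l$ is early,}\\\varepsilon(q+1)\,y_l(v)&\text{if $l$ is late.}\end{cases}$$

We use induction on $t=|v|$. For $t<|\alpha|$, both $\Phi_l$ and $e_l$ vanish, and the claim holds.

Let $t\ge|\alpha|$. By Proposition 1, the days arriving at $v$ with label $l$ have excess

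$$\Psi_l=(\Phi_lP)(v)+\sigma_\alpha(v)A_l(v).$$

For a late label the second term is zero. Indeed, no day arrives with such a label at time $|\alpha|$, and $\sigma_\alpha$ vanishes at other times. The induction hypothesis, (5) and (10) now give the following, with all values taken at $v$:

$$\Psi_l\le\begin{cases}e_l+D_l+\varepsilon j(t-1)A_l&\text{if $l$ is early,}\\\varepsilon(q+1)A_l&\text{if $l$ is late.}\end{cases}\tag{11}$$

If $v$ is not an exit, then $\Phi_l=\Psi_l$, $y_l=A_l$ and $d_l=D_l$, so the claim follows.

Suppose that $v$ is an exit. The coin of DECIDE depends only on $(u,v,l)$. A part of probability $z$ that it selects from label $l$ therefore has excess $z\Psi_l/A_l$. The suppressed days are of two kinds.

*Days that keep their label by the first rule.* For label $l$, these have probability $b_l$. If $l$ is early, their excess is at most $b_l\le e_l+2b_l=e_l+d_l$, by (10). If $l$ is late, it is at most $\varepsilon(q+1)b_l$, by (11).

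*Days placed in the reserve.* These have total probability $g_\ell$, where $\ell$ is the fresh label, and they come from good labels. For a good early label with $A_l>0$, (10) and (11) give

$$\frac{\Psi_l}{A_l}\le\frac{b_l+D_l}{A_l}+\varepsilon j(t-1)\le\varepsilon\big(j(t-1)+1\big).$$

If $\ell$ is early, no late label has been used yet, and $j(t)=j(t-1)+1$. The reserve then has excess at most $\varepsilon j(t)g_\ell$. If $\ell$ is late, every good label has $\Psi_l\le\varepsilon(q+1)A_l$. The reserve then has excess at most $\varepsilon(q+1)g_\ell$.

Adding the two kinds, and using $y_l=b_l+g_l$, proves the claim.

The claim yields (11) at $v^*$, also when $v^*=\text{end}$. Suppose that probability $x_l\le A_l$ is released at $v^*$ from label $l$. By (10) and (11), its excess is at most $b_l+D_l+\varepsilon(q+1)x_l$. Summing over the labels and applying Lemma 2, the total is at most

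$$b+D+\varepsilon(q+1)x\le\varepsilon(q+2)x=\eta\,x(v^*).$$

The posterior of $\alpha$ is therefore at most $\theta_\alpha+\eta$, which is at most its prior plus $\delta+\eta$. □
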